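# Decision Making Under Imprecise Probabilities: All Monotone Criteria That Are Additive for Independent Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the benefit of a decision depends on finitely many situations, and that the possible probability distributions on these situations form a polytope; interval probabilities are a special case. We look for numerical criteria that are defined for all such decisions, value a sure amount at that amount, depend only on the possible distributions of the benefit, are monotone, and are additive for independent decisions. We find all such criteria for each of four standard notions of independence. Every criterion is a unique mixture of worst-case and best-case values of certain explicit certainty equivalents. These certainty equivalents form a one-parameter family for forward irrelevance, a two-parameter family for epistemic and Kuznetsov independence, and an infinite-dimensional family for strong independence. In all four cases, the only such criteria that extend the expected benefit are the Hurwicz combinations of the lower and upper expectations.

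## 1 Introduction to the Problem

**Decision making: case of interval probabilities.** Yager and Kreinovich [20] asked what should replace the expected benefit when each probability is only known to lie in an interval. They listed natural requirements and derived a formula that moves every probability the same fraction of the way from its lower to its upper bound.

One of their requirements is that the values of two independent decisions should add up. In their formalization, however, both benefits depend on the *same* situation. This makes the criterion linear in the benefits, so it cannot express any attitude to risk or to imprecision.

**Independent decisions.** Suppose instead that each decision has its own situations, independent of those of the other decision. In general, what we know about the pair can then no longer be described by intervals, so we need more general sets of distributions. Moreover, for sets of distributions, "independent" has several inequivalent meanings [3, 19]. For each of them, we can ask: *which criteria are additive for independent decisions?*

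**Decision making: case of exactly known probabilities.** For a single distribution, the answer was found by Mu, Pomatto, Strack, and Tamuz [15], following earlier work in [10]. The monotone additive criteria are exactly the mixtures of the certainty equivalents $\frac1a\ln E[e^{ac}]$ of the benefit $c$, including the limit cases $a=0,\pm\infty$.

This result does not settle the imprecise case. Should we first mix over $a$ and then take the worst distribution, or the other way around? Are there criteria of an altogether different kind?

**What we do in this paper.** We answer these questions for polytopes of distributions on finite sets, under four standard notions of independence. The notion of independence turns out to determine exactly how much mixing over $a$ is allowed *before* we take the worst or the best distribution. For two of these notions, we also show that all criteria agree on a comparison if and only if repetition turns it into stochastic dominance, up to an arbitrarily small payment per repetition.

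## 2 Towards a Formalization of the Problem

We describe an alternative by a triple $A=(\Omega,\mathcal K,c)$. Here, $\Omega$ is a finite set of situations, $\mathcal K$ is a non-empty polytope of probability distributions on $\Omega$, and $c:\Omega\to\mathbb R$ is the benefit. We write $\underline E$ and $\overline E$ for the smallest and largest expectations over $\mathcal K$, and $-A$ for $(\Omega,\mathcal K,-c)$.

The possible distributions of $c$ form a polytope $\mathcal P_A$ of finitely supported distributions on the real line. Conversely, every such polytope can be viewed as an alternative with $c(x)=x$.

We want a real-valued function $C(A)$ with the following properties.

1. A sure amount is worth that amount: if $c\equiv x$, then $C(A)=x$.

2. The value should not change if we rename situations, merge situations with equal benefits, or delete impossible situations. In other words, $C(A)$ depends only on $\mathcal P_A$.

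3. More is better: if $c\ge c'$ in every situation, then $C(\Omega,\mathcal K,c)\ge C(\Omega,\mathcal K,c')$.

4. The values of independent decisions add up:
$$C(A\oplus A')=C(A)+C(A').$$
Here, $A\oplus A'$ has situations $\Omega\times\Omega'$, benefit $c(\omega)+c'(\omega')$, and a set of distributions that expresses independence.

We do not assume continuity, convexity, or the existence of a utility function. It remains to specify the set of distributions in Property 4.

## 3 Definitions and the Main Results

**Definition 1.** *Let $\mathcal K$ and $\mathcal K'$ be given. We consider four sets of distributions $W$ on $\Omega\times\Omega'$.*

- *Strong independence* (str)*: $W$ is a convex combination of products $p\otimes p'$ with $p\in\mathcal K$ and $p'\in\mathcal K'$.*
- *Kuznetsov independence* (Kuz)*: $E_W[f(\omega)g(\omega')]\ge0$ whenever $\underline Ef\ge0$ and $\underline Eg\ge0$.*
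- *Epistemic independence* (ep)*: every $W(\cdot\mid\omega)$ is in $\mathcal K'$, and every $W(\cdot\mid\omega')$ is in $\mathcal K$.*
- *Forward irrelevance* (fwd)*: the first marginal of $W$ is in $\mathcal K$, and every $W(\cdot\mid\omega)$ is in $\mathcal K'$.*

*We only condition on situations of positive probability. For $\tau\in\{\mathrm{str},\mathrm{Kuz},\mathrm{ep},\mathrm{fwd}\}$, the corresponding sum of alternatives is denoted by $\oplus_\tau$. By a $\tau$-criterion, we mean a function $C$, defined for all alternatives, that satisfies Properties 1–4 with $\oplus=\oplus_\tau$.*

*Comment.* All four sets are polytopes, and each is contained in the next. (For the second inclusion, take $f$ or $g$ to be the indicator of one situation.) The second set expresses Kuznetsov's condition that $E[fg]$ lies in the product of the intervals $[\underline Ef,\overline Ef]$ and $[\underline Eg,\overline Eg]$ [4, 13]. The third is the independent natural extension [7, 19]. The fourth [6] corresponds to Peng's independence for sublinear expectations [17].

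**Certainty equivalents.** For a finitely supported distribution $P$, let
$$M_P(a)=\sum_xP(x)e^{ax},\qquad \Lambda_P(a)=\ln M_P(a),\qquad K_a(P)=\frac{\Lambda_P(a)}{a}.$$
Let $K_0(P)$ be the mean of $P$, and let $K_{-\infty}(P)=\min P$ and $K_\infty(P)=\max P$ be the extreme points of its support. The function $a\mapsto K_a(P)$ is continuous on $[-\infty,\infty]$, and it is strictly increasing unless $P$ is a point mass. Each $K_a$ is additive under convolution $*$.

For a probability measure $\nu$ on $[-\infty,\infty]$, put
$$K_\nu(P)=\int K_a(P)\,d\nu(a),\qquad L_\nu(A)=\inf_{P\in\mathcal P_A}K_\nu(P),\qquad U_\nu(A)=-L_\nu(-A).$$
Thus, $L_\nu$ is a worst-case value, and $U_\nu(A)=\sup_P\int K_{-a}(P)\,d\nu(a)$ is a best-case value.

**Definition 2.** *Let $\delta_a$ denote the point mass at $a$.*

- *$\mathcal N_{\rm fwd}$ consists of the measures $\delta_a$, $a\in[-\infty,\infty]$.*
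- *$\mathcal N_{\rm Kuz}=\mathcal N_{\rm ep}$ consists of the measures*
$$\nu_{a,b}=\frac{a\,\delta_a+b\,\delta_{-b}}{a+b},\qquad a,b\ge0,\quad a+b>0,$$
*and of their weak limits, namely, $\delta_0$ and all probability measures on $\{-\infty,\infty\}$.*
- *$\mathcal N_{\rm str}$ consists of the probability measures of the following three types:*
  - (I) *$\nu$ is concentrated on $[0,\infty]$;*
  - (II) *$\nu=w\,\delta_{-b}+\nu^+$, where $w>0$, $0<b<\infty$, $\nu^+$ is concentrated on $(0,\infty]$, and $\int a^{-1}d\nu^+(a)\le w/b$;*
  - (III) *$\nu$ is concentrated on $\{-\infty,\infty\}$.*

**Proposition.** *The sets $\mathcal N_{\rm fwd}\subset\mathcal N_{\rm ep}\subset\mathcal N_{\rm str}$ are weakly compact. For $\nu\in\mathcal N_{\rm str}$, the function $K_\nu$ is quasi-concave. Hence, $L_\nu(A)$ is attained at a vertex of $\mathcal P_A$, and $L_\nu(A)$ and $U_\nu(A)$ are continuous in $\nu\in\mathcal N_{\rm str}$.*

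**Proof:** The inclusions, and the compactness of the first two sets, are immediate. Types I and III are closed. For a convergent sequence of type II, we may assume that $w$, $b$, and $\nu^+$ converge. If the limit of $w$ or of $b$ is 0, the limit measure is of type I. Otherwise, the inequality in (II) persists by lower semicontinuity, and the limit is of type II or III.

For type I, every $K_a$ involved is concave. For type III, a proper mixture of $P$ and $P'$ with $\min P\le\min P'$ has the same minimum as $P$, and a maximum that is at least as large.

For type II, let $\kappa=w/b$. Let $\theta$ be the probability measure on $[0,\infty)$ that equals $d\nu^+(a)/(\kappa a)$ on $(0,\infty)$ and has its remaining mass at 0. Then
$$K_\nu(P)=\kappa\Big(\int\Lambda_P\,d\theta-\Lambda_P(-b)\Big)+\nu(\{\infty\})\max P.\tag{1}$$
The geometric mean $\exp\int\ln M_P\,d\theta$ is concave in $P$. It stays concave when multiplied by $e^{\nu(\{\infty\})\max P/\kappa}$, since mixing can only enlarge the support. So $e^{K_\nu/\kappa}$ is a concave function divided by the positive linear function $M_P(-b)$, and is therefore quasi-concave. ∎

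**Theorem 1.** *Let $\tau$ be any of the four notions of independence. A function $C$ is a $\tau$-criterion if and only if*
$$C(A)=\int_{\mathcal N_\tau}L_\nu(A)\,d\rho^-(\nu)+\int_{\mathcal N_\tau}U_\nu(A)\,d\rho^+(\nu)\tag{2}$$
*for non-negative Borel measures $\rho^-,\rho^+$ on $\mathcal N_\tau$ whose total masses add up to 1. These measures are uniquely determined by $C$.*

*Comments.*

- For forward irrelevance, the building blocks are the worst-case and best-case values of $K_a$, the certainty equivalent of an exponential utility.

- For epistemic and Kuznetsov independence, they are the worst-case and best-case values of
$$\frac1{a+b}\,\ln\frac{E[e^{ac}]}{E[e^{-bc}]}$$
and of its limits. These two notions lead to exactly the same criteria.

- By uniqueness, the three classes of criteria are different. For example, $L_\nu$ with $\nu=(\delta_{-1}+\delta_1)/2$ is additive for epistemic independence but not for forward irrelevance. With $\nu=(\delta_0+\delta_1)/2$, it is additive only for strong independence.

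- The total mass of $\rho^+$ is the value of a benefit about which we only know that it is 0 or 1. So, enlarging $\mathcal K$ never increases $C$ if and only if $\rho^+=0$.

**Example: interval probabilities.** Let $\mathcal K$ be given by intervals $[p_j^-,p_j^+]$. Start from the lower bounds, and distribute the remaining probability in the order of increasing benefits, without exceeding the upper bounds. This gives a stochastically smallest distribution $P_*$ of the benefit. The opposite order gives a stochastically largest one, $P^*$. Thus, (2) becomes
$$C(A)=\int K_a(P_*)\,d\mu^-(a)+\int K_a(P^*)\,d\mu^+(a),$$
where $\mu^\pm$ are non-negative measures of combined mass 1. On these particular alternatives, all four notions lead to the same family of formulas.

**When do all criteria agree?** We say that $A$ *dominates* $B$ if, for every non-decreasing $f$, both $\underline Ef(c)$ and $\overline Ef(c)$ are at least as large for $A$ as for $B$. Let $A^n=A\oplus_\tau A^{n-1}$, with $A^1=A$.

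**Theorem 2.** *For $\tau=\mathrm{str}$ and for $\tau=\mathrm{fwd}$, the following are equivalent:*

- (i) *$C(A)\ge C(B)$ for every $\tau$-criterion $C$;*
- (ii) *$L_\nu(A)\ge L_\nu(B)$ and $U_\nu(A)\ge U_\nu(B)$ for all $\nu\in\mathcal N_\tau$;*
- (iii) *for every $\varepsilon>0$ and all sufficiently large $n$, the alternative $A^n$, with $\varepsilon n$ added to its benefit, dominates $B^n$.*

Both theorems are proven in Appendix 1, using a lemma that is proven in Appendices 2 and 3.

## 4 Relation with other approaches to decision making

### 4.1 Additivity and exactly known probabilities

Theorem 1 of [15] concerns functions of distributions of bounded random variables that preserve constants, are monotone for stochastic dominance, and are additive for independent sums. It states that these are exactly the functions $K_\nu$, and that $\nu$ is unique. From this theorem, we only use the uniqueness. Since rounding a variable by at most $\eta$ changes each $K_a$ by at most $\eta$, uniqueness gives the following fact:

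$(\ast)$ *If $K_\nu(P)=K_{\nu'}(P)$ for all finitely supported $P$, then $\nu=\nu'$.*

Our overall plan, to prove a comparison theorem and then apply the Riesz representation theorem, also follows [15]. The functions $K_{\nu_{a,b}}$ appear there in connection with the betweenness axiom.

For single distributions, the comparison of repeated sums is due to Aubrun and Nechita [2]; Fritz [9] extended it to random walks on ordered groups. Exponents with a sign pattern like that of type II occur in the comparison of repeated statistical experiments [8]. What is new in Theorem 2 is that the distribution may be chosen from a set, differently in each round and, for forward irrelevance, depending on the past.

### 4.2 Additivity and the Hurwicz criterion

The first requirement of [20] is that exact probabilities should give the expected benefit. Adding this requirement leaves only the rule that goes back to Hurwicz [11].

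**Corollary.** *For each of the four notions, a $\tau$-criterion equals the expected benefit whenever $\mathcal K$ is a single distribution if and only if*
$$C(A)=\alpha\cdot\underline Ec+(1-\alpha)\cdot\overline Ec$$
*for some constant $\alpha\in[0,1]$.*

**Proof:** On single distributions, (2) equals $K_{\bar\nu}$, where $\bar\nu=\int\nu\,d\rho^-+\int\check\nu\,d\rho^+$ and $\check\nu$ is the reflection of $\nu$. By $(\ast)$, this is the mean if and only if $\bar\nu=\delta_0$, i.e., if and only if both $\rho^-$ and $\rho^+$ are concentrated on $\nu=\delta_0$. ∎

Lorkowski and Kreinovich [14] use additivity to derive fair prices for intervals, sets, and p-boxes. Derivations of Hurwicz-type rules from mixture axioms can be found in [12, 16].

### 4.3 Additivity and averaging

The averaging formula of [20] is not of the form (2), because it depends on the intervals and not only on the set of distributions that they describe. In fact, Properties 1 and 2 cannot be combined with additivity in $c$ for a fixed $\mathcal K$.

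Indeed, let $\mathcal K$ contain all distributions on three situations. By Property 2, the indicators of all non-empty proper subsets have the same value $v$. Additivity in $c$ would then give both $2v=1$ and $3v=1$. Theorem 1 shows what is possible when additivity is required only for independent situations.

## Appendix 1: Proof of the Theorems

We use the following result.

**Lemma.** *Let $\tau\in\{\mathrm{str},\mathrm{fwd}\}$, and let $L_\nu(A)\ge L_\nu(B)$ for all $\nu\in\mathcal N_\tau$. For every $\varepsilon>0$, there is an $n_0$ such that, for all $n\ge n_0$ and all non-decreasing $f$,*
$$\underline E_{A^n}f(c+\varepsilon n)\ge\underline E_{B^n}f(c).$$

**1.** Let us first check that (2) defines a $\tau$-criterion. Properties 1–3 are clear. Since $-(A\oplus A')=(-A)\oplus(-A')$, it is enough to prove that $L_\nu$ is additive for $\nu\in\mathcal N_\tau$. Put $l=L_\nu(A)$ and $l'=L_\nu(A')$.

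For strong independence, $\mathcal P_{A\oplus A'}$ is the convex hull of the convolutions $P*P'$. By quasi-concavity, $L_\nu(A\oplus A')=l+l'$. The other three sets are larger, so for them we only need the inequality $L_\nu(A\oplus A')\ge l+l'$.

For $\nu=\nu_{a,b}$, every distribution in $\mathcal K$ satisfies $E[e^{ac}]\ge e^{(a+b)l}E[e^{-bc}]$, and similarly for $\mathcal K'$. Under epistemic independence, we condition first on $\omega'$ and then on $\omega$:
$$E_W[e^{ac}e^{ac'}]\ge e^{(a+b)l}E_W[e^{-bc}e^{ac'}]\ge e^{(a+b)(l+l')}E_W[e^{-bc}e^{-bc'}].$$
This is the desired inequality. It also covers the smaller Kuznetsov set.

For forward irrelevance and $\nu=\delta_a$ with $a>0$, conditioning on $\omega$ gives $E_W[e^{a(c+c')}]\ge e^{al'}E_W[e^{ac}]\ge e^{a(l+l')}$. For $a<0$, both inequalities are reversed, which is again what we need. In each case, the remaining measures $\nu$ are covered by continuity.

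**2.** Next, we show that if $A$ dominates $B$, then Properties 2 and 3 imply $C(A)\ge C(B)$.

For every $P\in\mathcal P_A$, some $Q\in\mathcal P_B$ satisfies $Q[x,\infty)\le P[x,\infty)$ for all $x$. Otherwise, since only finitely many $x$ matter, separation would give a non-negative combination $f$ of indicators of half-lines $[x,\infty)$ with $\min_QE_Qf>E_Pf$, contrary to dominance. In the same way, every $Q\in\mathcal P_B$ is stochastically below some $P\in\mathcal P_A$.

Take as situations the pairs $(x,y)$ of benefits of $A$ and $B$ with $x\ge y$. Let $\mathcal K$ consist of all distributions on these pairs whose marginals lie in $\mathcal P_A$ and $\mathcal P_B$. By coupling through quantiles, every element of $\mathcal P_A$ and of $\mathcal P_B$ occurs as a marginal. Property 3, applied to the benefits $x$ and $y$, gives $C(A)\ge C(B)$.

**3.** We can now prove Theorem 2. Part 1 shows that (i) implies (ii).

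Assume (ii). The Lemma gives the inequality for lower expectations in (iii). For upper expectations, apply the Lemma to the pair $(-B,-A)$ and the function $x\mapsto-f(\varepsilon n-x)$.

Finally, (iii) and Part 2 give $nC(A)+\varepsilon n\ge nC(B)$ for every $\varepsilon>0$, which implies (i).

**4.** Let us prove the representation (2) for $\tau\in\{\mathrm{str},\mathrm{fwd}\}$. Let $Z$ be the disjoint union of two copies of $\mathcal N_\tau$. Let $F_A$ be the continuous function on $Z$ that equals $L_\nu(A)$ on the first copy and $U_\nu(A)$ on the second. By Part 1, $F_{A\oplus B}=F_A+F_B$. So, the functions $(F_A-F_B)/n$ form a rational vector space $\mathcal G$, which contains the constants.

For a $\tau$-criterion $C$, put
$$\Phi\big((F_A-F_B)/n\big)=\big(C(A)-C(B)\big)/n.$$
By additivity and Theorem 2, $\Phi$ is well defined, linear over the rationals, and monotone, and it preserves constants. Hence, $|\Phi(G)|\le\sup|G|$.

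We claim that $\mathcal G$ is uniformly dense in the continuous functions on $Z$. To see this, change the sign of all functions on the first copy, and denote the resulting $F_A$ by $H_A$. Let $A\vee B$ be the convex hull of $\mathcal P_A\cup\mathcal P_B$. By quasi-concavity, $H_{A\vee B}=\max(H_A,H_B)$. Moreover,
$$\max(H_A-H_B,\;H_{A'}-H_{B'})=\max(H_{A\oplus B'},H_{A'\oplus B})-H_{B\oplus B'}.$$
So, the closure of the sign-changed space is a real vector lattice.

This lattice takes all pairs of values at any two distinct points of $Z$. For points of the same copy, use sure amounts and $(\ast)$. For points of different copies, sure amounts give the values $(-1,1)$, and the convex hull of $\delta_0$ and $\delta_1$ gives $(0,1)$. By the lattice version of the Stone–Weierstrass theorem, the claim follows.

Thus, $\Phi$ extends uniquely to a linear functional of norm 1 with $\Phi(1)=1$. By the Riesz theorem, it is the integral with respect to a unique probability measure on $Z$. This proves (2) and its uniqueness.

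**5.** Now let $\tau\in\{\mathrm{Kuz},\mathrm{ep}\}$. We show that every $\tau$-criterion is also a str-criterion.

Let $P_1,\ldots,P_r$ be the vertices of $\mathcal P_A$. By Property 2, we may replace $A$ by an alternative in which they live on disjoint blocks of situations. Its situations are the pairs $(i,x)$ with $P_i(x)>0$, its benefit is $x$, and its vertices are the $P_i$, each placed on its own block.

Let $W$ satisfy epistemic independence for this alternative and some $A'$. The condition on $W(\cdot\mid\omega')$ implies that $W((i,x),\omega')=P_i(x)g_i(\omega')$ with $g_i\ge0$. The other condition says that each $g_i$ is a non-negative multiple of an element of $\mathcal K'$. So, $W$ satisfies strong independence. Hence, the first three sets of Definition 1 coincide here, and $C$ is additive for $\oplus_{\rm str}$.

By Part 4, $C$ has a unique representation (2) on $\mathcal N_{\rm str}$. It remains to show that $\rho^\pm$ are concentrated on $\mathcal N_{\rm ep}$.

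**6.** Fix $\nu\in\mathcal N_{\rm str}\setminus\mathcal N_{\rm ep}$. It is of type I or II, and $\nu(\mathbb R)>0$. In Parts 6–8, we construct an alternative $A$ with
$$L_\nu(A\oplus_{\rm Kuz}A)<2L_\nu(A).\tag{3}$$

For a smooth function $g$ with bounded derivative, let
$$\mathcal I(g)=\int_{\mathbb R}\frac{g(a)-g(0)}a\,d\nu(a),$$
where the integrand is $g'(0)$ at $a=0$. We extend $K_\nu$ to non-zero positive measures by normalizing them. If $D$ is a signed measure supported within the support of a distribution $R$, then $M_D/M_R$ and its derivative are bounded, and dominated convergence gives
$$\frac d{ds}K_\nu(R+sD)\Big|_{s=0}=\mathcal I(M_D/M_R).\tag{4}$$

For every $\eta>0$, there are $\eta'\in(0,\eta]$ and a distribution $P$ with support $\{-\eta,0,\eta'\}$ such that $P(0)=1/2$ and $K_\nu(P)=0$. Indeed, as $P(\eta')\to1/2$, the value $K_\nu(P)$ has a positive limit. As $P(\eta')\to0$, it tends to
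$$\int_{\mathbb R}K_a\big((\delta_{-\eta}+\delta_0)/2\big)\,d\nu(a)+\nu(\{\infty\})\,\eta',$$
which is negative for small $\eta'$.

Put $M=M_P$ and $\Delta=\mathcal I(1/M)$. We claim that $\Delta>0$.

- For type I,
$$\Delta=\Delta+K_\nu(P)=\int_{(0,\infty)}\frac{1/M-1+\ln M}{a}\,d\nu+\nu(\{\infty\})\,\eta'\ge0.$$
If $\Delta=0$, then $\nu(\{\infty\})=0$, and $K_a(P)=0$ for $\nu$-almost all $a>0$. Since $K_\nu(P)=0$, this holds for $\nu$-almost all $a\ge0$. As $K_a(P)$ is strictly increasing, $\nu$ is a point mass, which is excluded.

- For type II, $\Delta=\kappa\big(\int M^{-1}d\theta-1/M(-b)\big)$. Jensen's inequality and (1) give
$$\int M^{-1}d\theta\ge\exp\Big(-\int\ln M\,d\theta\Big)=\frac{e^{\nu(\{\infty\})\eta'/\kappa}}{M(-b)},$$
so $\Delta\ge0$. If $\Delta=0$, then $\nu(\{\infty\})=0$, and $M(a)=M(-b)$ for $\theta$-almost all $a$. As $M$ is strictly convex, $\theta$ is a point mass $\delta_a$. Then $\nu=\nu_{a,b}$, which is also excluded.

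**7.** Let $h(a)=\tanh a$, and let
$$t=\frac{2\Delta}{3\,\mathcal I(h/M)}>0.$$
We have $M\ge1/2$ and $|M'|\le\eta M$, so $\Delta\le2\eta$. As $\eta\to0$, bounded convergence gives $\mathcal I(h/M)\to\mathcal I(h)>0$. So, we can fix $\eta$ for which $t<1/2$.

Put $g=th-1$. Since $\mathcal I(h^2/M)\le\mathcal I(h/M)$, we get
$$\mathcal I(g)>0,\qquad\mathcal I(g/M)=-\frac\Delta3<0,\qquad\mathcal I(g^2/M)\le\frac{2t\Delta}3-\frac\Delta3<0.\tag{5}$$

For a small $s>0$, let
$$P_0=\frac{\delta_{-1}+\delta_1}2,\qquad P_1=P_0*P,\qquad D=s\Big(t\,\frac{\delta_1-\delta_{-1}}2-P_0\Big).$$
Then $K_\nu(P_0)=K_\nu(P_1)$; denote this value by $k$. We have
$$\frac{M_D}{M_{P_0}}=sg,\qquad\frac{M_D}{M_{P_1}}=\frac{sg}M,\qquad\frac{M_{D*D}}{M_{P_0*P_1}}=\frac{s^2g^2}M.$$
The support conditions for (4) hold because $P(0)>0$. Therefore, (4) and (5) show that for small $s$, the measures below are positive and
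$$K_\nu(P_0+D)>k,\qquad K_\nu(P_1-D)>k,\qquad K_\nu(2P_0*P_1+D*D)<2k.\tag{6}$$

**8.** Let $A$ be the convex hull of $P_0$, $P_1$, the normalized measures $P_0+D$ and $P_1-D$, and the point mass at the largest benefit $1+\eta'$. By quasi-concavity, $L_\nu(A)=k$. Consider
$$W=P_0\otimes P_1+P_1\otimes P_0+D\otimes D.$$
(Tensors of this kind are used in [1] to separate the minimal and maximal products of cones.)

Let $\underline Ef_1\ge0$ and $\underline Ef_2\ge0$, and write $R(f)$ for $\int f\,dR$. Then
$$W(f_1f_2)=P_0(f_1)P_1(f_2)+P_1(f_1)P_0(f_2)+D(f_1)D(f_2)\ge0.$$
Indeed, the first two terms are non-negative. If the third is negative, say $D(f_1)<0<D(f_2)$, then $-D(f_1)\le P_0(f_1)$ and $D(f_2)\le P_1(f_2)$, so the first term compensates for it.

Taking indicators, we see that $W\ge0$. After normalization, $W$ thus satisfies Kuznetsov independence. The total benefit has distribution proportional to $2P_0*P_1+D*D$, so (6) gives (3).

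**9.** For this $A$ and all $\nu'\in\mathcal N_{\rm str}$, we have $U_{\nu'}(A)=1+\eta'$ and $U_{\nu'}(A\oplus_\tau A)=2(1+\eta')$. So, additivity of $C$ means that
$$\int\big(2L_{\nu'}(A)-L_{\nu'}(A\oplus_\tau A)\big)\,d\rho^-(\nu')=0.$$
The integrand is continuous and non-negative. By (3), it is positive at $\nu'=\nu$, for both values of $\tau$. Hence, $\nu$ is not in the support of $\rho^-$.

Applying this to the $\tau$-criterion $A\mapsto-C(-A)$, which exchanges $\rho^-$ and $\rho^+$, we get the same conclusion for $\rho^+$. Theorem 1 is proven.

## Appendix 2: Proof of the Lemma for strong independence

**1.** Parts 1 and 2 are also used in Appendix 3. Write $\mathcal P=\mathcal P_A$ and $\mathcal Q=\mathcal P_B$. The sets $\mathcal N_\tau$ are invariant under positive rescaling of $a$. So, after a common shift and rescaling, we may assume that all benefits lie in $[-1,1]$ and that the smallest mean in $\mathcal Q$ is 0.

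Fix $\varepsilon\in(0,1)$, and put $d=\varepsilon n$ and $\gamma=e^{-d^2/(2n)}$. It is enough to prove the Lemma with $5d$ in place of $\varepsilon n$. Throughout, $n$ is large, depending only on $\mathcal P$, $\mathcal Q$, and $\varepsilon$. In particular, $4n/d^2\le1/2$ and $4\gamma\le\varepsilon$.

**2.** Let $\mu$ be a convolution of $n$ finitely supported distributions on $[-1,1]$, with mean $m$. Its Chernoff bounds are
$$G_\mu^+(x)=\inf_{a\ge0}e^{\Lambda_\mu(a)-ax},\qquad G_\mu^-(x)=\inf_{b\ge0}e^{\Lambda_\mu(-b)+bx}.$$
We will use the following standard estimates, and their mirror images for $G^-_\mu$:
$$\mu[x,\infty)\le G^+_\mu(x)\le2\mu[x-d,\infty),\tag{7}$$
$$G^+_\mu(x+d)\le\gamma\,G^+_\mu(x)\quad\text{for }x\ge m.\tag{8}$$

The first inequality in (7) is Markov's. The second follows from Chebyshev's inequality if $x-d/2\le m$, and it is trivial if $x-d/2\ge\max\mu$. In the remaining case, choose $a>0$ with $\Lambda_\mu'(a)=x-d/2$. The tilted distribution $e^{ay-\Lambda_\mu(a)}\mu(dy)$ has this mean and variance at most $n$, so it gives mass at least $1/2$ to $[x-d,x]$. On this interval, the density of $\mu$ with respect to the tilted distribution is at least $G^+_\mu(x)$.

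For (8), note that $-\ln G^+_\mu$ is convex and vanishes at $m$. By Hoeffding's bound $\Lambda_\mu(a)\le am+na^2/2$, it is at least $d^2/(2n)$ at $m+d$.

**3.** The lower expectation for $A^n$ is attained at a convolution $\mu$ of $n$ elements of $\mathcal P$. Fix such a $\mu$, with mean $m$, and write $G^\pm=G^\pm_\mu$. It is enough to find $\lambda\in\mathcal P_{B^n}$ such that
$$\lambda[y+5d,\infty)\le\mu[y,\infty)\quad\text{for all }y.\tag{9}$$

Let $Q_1,\ldots,Q_r$ be the vertices of $\mathcal Q$. For a probability vector $t$, put $\Lambda_t=n\sum_it_i\Lambda_{Q_i}$. We claim that for every $z$ with $G^-(z)>0$, there is a $t$ such that
$$\Lambda_t(a)-\Lambda_\mu(a)\le\Lambda_t(-b)+bz-\ln G^-(z)\quad\text{for all }a,b\ge0.\tag{10}$$

These inequalities are affine in $t$. By compactness and the minimax theorem, it is enough to satisfy each finite convex combination of them. Let such a combination have weights $\theta_j$ at the pairs $(a_j,b_j)$, and let $b=\sum_j\theta_jb_j$. We have $\sum_j\theta_j\Lambda_t(-b_j)\ge\Lambda_t(-b)$ by convexity, and $\ln G^-(z)\le\Lambda_\mu(-b)+bz$ by definition. So, it is enough to achieve
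$$\sum_j\theta_j\Lambda_t(a_j)-\Lambda_t(-b)\le\sum_j\theta_j\Lambda_\mu(a_j)-\Lambda_\mu(-b).$$

The measure $\sum_j\theta_ja_j\delta_{a_j}+b\,\delta_{-b}$ is either zero, in which case there is nothing to prove, or a multiple of some $\nu$ of type I or II. Concentrate $t$ on a vertex $Q_i$ that minimizes $K_\nu$. Then the desired inequality follows from
$$nK_\nu(Q_i)=nL_\nu(B)\le nL_\nu(A)\le K_\nu(\mu).$$

**4.** For this $t$, let $w_z=\exp\big(-\sup_{a\ge0}(\Lambda_t(a)-\Lambda_\mu(a))\big)$. Taking $a=0$ in the supremum and $b=0$ in (10), we get $G^-(z)\le w_z\le1$.

Round the numbers $nt_i$, each by at most 1, to non-negative integers $n_i$ with sum $n$. Let $\lambda_z$ be the convolution with $n_i$ factors $Q_i$. Then $|\Lambda_{\lambda_z}(a)-\Lambda_t(a)|\le r|a|\le d|a|$.

The definition of $w_z$ gives $w_zG^+_{\lambda_z}(x+d)\le G^+(x)$, and (10) gives $w_zG^-_{\lambda_z}(z+d)\ge G^-(z)$. By (7) and its mirror image,
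$$w_z\lambda_z[x+d,\infty)\le G^+(x)\ \text{ for all }x,\qquad w_z\lambda_z(-\infty,z+2d]\ge\tfrac12G^-(z).\tag{11}$$

**5.** Let $z_j=m-jd$, and let $J$ be the largest $j$ with $G^-(z_j)>0$. Then $J\le2/\varepsilon$, and $w_{z_0}=1$ because $G^-(m)=1$. Let $\lambda$ be the mixture that gives weight $\varepsilon w_{z_j}/2$ to $\lambda_{z_j}$ for $1\le j\le J$, and the remaining weight to $\lambda_{z_0}$. By (11), $\lambda[x+d,\infty)\le2G^+(x)$ for all $x$.

If $y\ge m-2d$, then (7) and (8) give
$$\lambda[y+4d,\infty)\le2G^+(y+3d)\le2\gamma\,G^+(y+2d)\le4\gamma\,\mu[y,\infty)\le\mu[y,\infty).$$

If $y<m-2d$, choose $j\ge1$ with $z_j-2d\le y<z_j-d$. Then $\mu(-\infty,y)\le G^-(z_j-d)\le\gamma\,G^-(z_j)$. For $j>J$, this bound is 0. For $j\le J$, (11) shows that it is at most
$$\frac{4\gamma}\varepsilon\,\lambda(-\infty,z_j+2d]\le\lambda(-\infty,y+5d).$$
In both cases, we get (9). The Lemma is proven for strong independence.

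## Appendix 3: Proof of the Lemma for forward irrelevance

**1.** We keep the conventions of Appendix 2, Part 1. Define
$$T_{\mathcal Q}f(x)=\min_{Q\in\mathcal Q}\sum_zQ(z)f(x+z),$$
and similarly $T_{\mathcal P}$. In $B^n$, each increment is drawn from an element of $\mathcal Q$ that may depend on the past. By backward induction, $\underline E_{B^n}f(x+c)=T_{\mathcal Q}^nf(x)$, and the minimum is attained by using vertices of $\mathcal Q$ only.

The hypothesis of the Lemma gives, for all $a,b\ge0$,
$$\min_{P\in\mathcal P}\Lambda_P(a)\ge\min_{Q\in\mathcal Q}\Lambda_Q(a),\qquad\max_{P\in\mathcal P}\Lambda_P(-b)\le\max_{Q\in\mathcal Q}\Lambda_Q(-b).\tag{12}$$

Subtracting a constant from $f$, we may assume that $T_{\mathcal Q}^nf(0)=0$. We will prove that $T_{\mathcal P}^nf(4d)\ge0$. Write $f=f^+-f^-$ for the positive and negative parts, and put
$$V=T_{\mathcal Q}^nf^+(3d).$$
The plan is to show that, under $A^n$ and after the shift by $4d$, the positive part contributes at least a fixed fraction of $V$, while the negative part contributes a vanishing fraction.

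**2.** We first compare positive functions, by a discrete version of the method of doubling variables [5]. Let $q\in(0,1/2]$ be a lower bound for all positive probabilities in the vertices of $\mathcal Q$. Put
$$\sigma=\frac{6\ln(1/q)}{\varepsilon^2n},\qquad\psi(s)=\frac\sigma2\max(s+d,0)^2,\qquad\ell(a)=\min_{Q\in\mathcal Q}\Lambda_Q(a).$$
Then $\ell$ is 1-Lipschitz, and $\psi'$ is non-negative and $\sigma$-Lipschitz. So, $\psi(s+z)\le\psi(s)+\psi'(s)z+\sigma/2$ for $|z|\le1$.

Suppose that positive functions $u,v$ satisfy $v(x)\le\beta e^{\psi(x-y)}u(y)$ for all $x,y$. Then
$$T_{\mathcal Q}v(x)\le\beta\,u(y)\exp\big(\psi(x-y)+\ell(\psi'(x-y))+\sigma/2\big).$$
Put $a=\psi'(x-y)$, and use this inequality with $y+z$ in place of $y$, where $|z|\le1$:
$$e^{az}\,T_{\mathcal Q}v(x)\le\beta\,u(y+z)\exp\big(\psi(x-y)+\ell(a)+2\sigma\big).$$
Average over $z$ with any $P\in\mathcal P$. Since $M_P(a)\ge e^{\ell(a)}$ by (12), we obtain
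$$T_{\mathcal Q}v(x)\le\beta e^{2\sigma}e^{\psi(x-y)}\,T_{\mathcal P}u(y)\quad\text{for all }x,y.\tag{13}$$

**3.** Let us deduce that
$$T_{\mathcal P}^nf^+(4d)\ge V/\Gamma,\qquad\text{where }\Gamma=2q^{-12/\varepsilon^2}.\tag{14}$$
We may assume that $V>0$. Let $h=\min(f^+/V,\,q^{-n})+q^n$.

Then $T_{\mathcal Q}^nh(3d)\ge1$. Indeed, under a strategy that uses only vertices, every possible outcome has probability at least $q^n$. If the truncation affects a possible outcome, this outcome alone contributes at least 1. If it does not, the expectation of $h$ is at least that of $f^+/V$, which is at least 1.

The function $h$ is non-decreasing, and the ratio of any two of its values is at most $q^{-3n}=e^{\psi(0)}$. Hence, $h(x)\le e^{\psi(x-y)}h(y)$ for all $x,y$. Applying (13) $n$ times and using $\psi(-d)=0$, we get
$$1\le e^{2\sigma n}\,T_{\mathcal P}^nh(4d)\le q^{-12/\varepsilon^2}\big(T_{\mathcal P}^nf^+(4d)/V+q^n\big).$$
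For large $n$, this implies (14).

**4.** We now turn to the negative part. All means in $\mathcal Q$ are non-negative, so $\Lambda_Q(-b)\le b^2/2$ for $b\ge0$. Hence, under any strategy, a sum of at most $n$ increments is at least $-d$ with probability at least $1-\gamma\ge1/2$. Writing $T_{\mathcal Q}^n=T_{\mathcal Q}^{n-k}T_{\mathcal Q}^k$, we conclude that
$$T_{\mathcal Q}^kf^+(2d)\le2V\quad\text{for }0\le k\le n.\tag{15}$$

Take any $Q\in\mathcal Q$. Let $X_1,\ldots,X_n$ be the partial sums of independent increments with distribution $Q$, and let $\mathcal E$ be the event that none of these sums exceeds $d$.

Consider the strategy that uses $Q$ until the sum first exceeds $d$, and from then on minimizes the expectation of $f^+$. At the moment of switching, the sum is at most $d+1\le2d$. Therefore, by (15),
$$0=T_{\mathcal Q}^nf(0)\le E[f(X_n);\mathcal E]+2V\Pr(\mathcal E^c).\tag{16}$$
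On $\mathcal E$, we have $f^+(X_n)\le f^+(2d)\le2V$. So, (16) implies
$$E[f^-(X_n);\mathcal E]\le2V.\tag{17}$$

If $Q$ has mean 0, the maximal form of Hoeffding's inequality gives $\Pr(\mathcal E^c)\le\gamma$. When $f(d)<0$, (16) then gives $(1-\gamma)f^-(d)\le2\gamma V$. Thus, whatever the sign of $f(d)$,
$$f^-(d)\le4\gamma V.\tag{18}$$

**5.** Let
$$G(z)=\inf_{b\ge0}\exp\Big(n\max_{Q\in\mathcal Q}\Lambda_Q(-b)+bz\Big).$$
The function $-\ln G$ is convex, vanishes at 0, and is at least $d^2/(2n)$ at $-d$. Hence, $G(z-d)\le\gamma\,G(z)$ for $z\le0$. We claim that
$$f^-(z+d)\,G(z)\le4V\quad\text{for }z\le-d.\tag{19}$$

We may assume that $G(z)>0$. The function $n\Lambda_Q(-b)+bz$ is continuous, concave in $Q$ on the compact convex set $\mathcal Q$, and convex in $b$. By the minimax theorem [18], the maximum and the infimum can be exchanged. So, there is a $Q\in\mathcal Q$ with $G(z)=\inf_{b\ge0}e^{n\Lambda_Q(-b)+bz}$.

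Since $G(z)>0$, we have $n\min Q<z+d/2<0$, while the mean of $Q$ is non-negative. Therefore, for some $b>0$, tilting each increment $x$ by $e^{-bx}$ makes the mean of $X_n$ equal to $z+d/2$. By Kolmogorov's inequality, with tilted probability at least $1/2$,
$$\Big|X_k-\frac kn\Big(z+\frac d2\Big)\Big|\le\frac d2\quad\text{for all }k\le n.$$

On this event, $\mathcal E$ holds and $z\le X_n\le z+d$. Also, the density of the original distribution with respect to the tilted one is $e^{n\Lambda_Q(-b)+bX_n}\ge G(z)$. So, the original probability of this event is at least $G(z)/2$, and (17) gives (19).

**6.** Finally, let $\mu\in\mathcal P_{A^n}$. Conditioning on the past at each step and using (12), we get $\Lambda_\mu(-b)\le n\max_Q\Lambda_Q(-b)$ for $b\ge0$. Hence, $\mu(-\infty,z]\le G(z)$.

Let us estimate $\int f^-(x+3d)\,d\mu(x)$ piece by piece.

- By (18), the values $x>-2d$ contribute at most $4\gamma V$.
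- For $j\ge2$, put $z=-(j-1)d$. By (19), the values $x\in(-(j+1)d,-jd]$ contribute at most
$$f^-(z+d)\,G(z-d)\le\gamma\,f^-(z+d)\,G(z)\le4\gamma V.$$

Only $j\le1/\varepsilon$ can occur, so the integral is at most $4\gamma V/\varepsilon$. Since $f^-$ is non-increasing, combining this with (14) gives
$$\int f(x+4d)\,d\mu(x)\ge V\Big(\frac1\Gamma-\frac{4\gamma}\varepsilon\Big).$$
The constant $\Gamma$ does not depend on $n$ or $f$, and $\gamma\to0$. So, for all large $n$, the right-hand side is non-negative, simultaneously for all $f$ and $\mu$. The Lemma is proven.
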